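\documentclass[a4paper,12pt,twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eff}{\operatorname{eff}_D}

\begin{document}
\title[Poisson Regression with Interactions of Higher Order]{$D$-optimal Designs for Poisson Regression with Synergetic Interactions of Higher Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Poisson regression in any number of variables with interactions of any order, and the design which has one setting in each face of the orthant that corresponds to a model term. This design is the unique $D$-optimal design in the complete model, and in every graphical model, under exchangeable synergy of arbitrary strength. Under vanishing or weak synergy it is optimal in a hierarchical model if and only if no minimal missing interaction involves more than four factors. Under arbitrary synergy its efficiency is at least $\gamma^{\bar d}$, where $\bar d$ is the mean number of factors in a model term, and the constant $\gamma\approx0.836$ is best possible.
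\end{abstract}

\maketitle

\section{Introduction}

Experiments which combine several agents often produce counts, such as the number of organisms surviving a mixture of toxicants or the number of test items solved when several sources of difficulty are present. Poisson regression is the usual model for such data. With more than two agents, the joint effect need not be determined by the effects of single agents and of pairs. The model then requires interactions of higher order, and little is known about how to choose the settings in that case.

Ford, Torsney and Wu \cite{FTW} solved the $D$-optimal design problem for one variable. Wang et al.\ \cite{WMSY} computed designs for two variables. Russell et al.\ \cite{RWLE} solved the main effects model in every dimension, and Schmidt and Schwabe \cite{SS} extended this to other intensities. For binary predictors, Gra{\ss}hoff et al.\ \cite{GHS} treated main effects and Kahle et al.\ \cite{KOS} treated interactions. The closest work is that of Freise, Gra{\ss}hoff, R\"ottger and Schwabe \cite{FGRS}. They proved that a four-point design is optimal for two variables with a synergetic interaction of any strength. For more variables on the whole orthant, they set all interaction parameters to zero and solved three models: the complete model and the models with all interactions of up to two or up to three factors. They remarked that the pattern of these solutions carries over to higher orders.

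These designs for continuous variables share one construction. Each model term receives one setting, at which exactly the variables of that term are active. In this paper we ask how far this \emph{face design} remains optimal, and we give three answers.

First, the two-dimensional theorem of \cite{FGRS} holds in every dimension with interactions of all orders. The synergy may be arbitrarily strong, provided that standardized interactions of the same order are equal (Theorems~\ref{t:complete} and \ref{t:graphical}). This proviso is empty for two variables and cannot be omitted in general. Second, we classify all hierarchical models in which the face design is optimal under vanishing or weak synergy (Theorem~\ref{t:class}). In particular, the pattern observed in \cite{FGRS} stops at three-factor interactions. Third, we prove a sharp efficiency bound for every hierarchical model and every synergy (Theorem~\ref{t:eff}), and we find asymptotically optimal designs for many factors (Theorem~\ref{t:asym}). The first two results have a counterpart for mixture experiments on the simplex in the work of Atwood \cite{Atw}, which we do not use.

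Sections~\ref{s:model} and \ref{s:info} fix the model and the design problem. Section~\ref{s:opt} treats complete and graphical models, and Section~\ref{s:hier} treats general hierarchical models. Section~\ref{s:disc} discusses other design regions and the limits of the results. The proofs are collected in the Appendix. None of them relies on computer algebra.

\section{Model Specification}\label{s:model}

Let $[k]=\{1,\dots,k\}$. For $S\subseteq[k]$ let $f_S(\x)=\prod_{i\in S}x_i$, and let $\one_S$ be the indicator vector of $S$. We write $\supp\x=\{i: x_i\neq0\}$. A \emph{hierarchical model} is a family $\Delta$ of subsets of $[k]$ which contains all singletons and is closed under taking subsets. An observation at $\x\in\mathcal X=[0,\infty)^k$ is Poisson distributed with intensity
\[
\lambda(\x)=\exp\Big(\sum_{S\in\Delta}\beta_Sf_S(\x)\Big),
\]
so there are $p=|\Delta|$ parameters. The model $\Delta_{k,d}$ consists of all sets of size at most $d$, and $\Delta_{k,k}$ is the \emph{complete} model.

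A \emph{minimal missing interaction} is a set $C\notin\Delta$ all of whose proper subsets belong to $\Delta$. Let $\nu(\Delta)$ be the largest size of such a set, with $\nu(\Delta)=0$ for the complete model. Thus $\nu(\Delta_{k,d})=d+1$ for $d<k$. A model is \emph{graphical} if $\nu(\Delta)\le2$, that is, if its terms are the cliques of a graph.

Throughout, the main effects are negative, $\beta_i=\beta_{\{i\}}<0$, and the interactions are synergetic, $\beta_S\le0$ for $|S|\ge2$. The strength of a term $S\ne\emptyset$ is
\[
\rho_S=|\beta_S|\Big/\prod_{i\in S}|\beta_i| .
\]
It does not depend on the units of the variables. We call the synergy \emph{exchangeable} if $\rho_S=\rho_{|S|}$ depends only on $|S|$. Here $\rho_1=1$, while $\rho_2,\rho_3,\ldots\ge0$ are arbitrary.

\section{Information and Design}\label{s:info}

A design $\xi$ is a probability measure on $\mathcal X$ with finite support. With $\mathbf f=(f_S)_{S\in\Delta}$, its information matrix is $\M(\xi)=\int\lambda\,\mathbf f\mathbf f^\top d\xi$. A design $\xi^*$ is locally $D$-optimal if it maximizes $\det\M$ at the given parameter. Such a design exists, because $\lambda\mathbf f\mathbf f^\top$ vanishes at infinity. The efficiency of $\xi$ is $\eff(\xi)=(\det\M(\xi)/\det\M(\xi^*))^{1/p}$.

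We use the equivalence theorem \cite{KW,Fed} in the following form. A design $\xi$ with regular information matrix is $D$-optimal if and only if its normalized sensitivity
\[
\psi(\x)=\lambda(\x)\,\mathbf f(\x)^\top\M(\xi)^{-1}\mathbf f(\x)/p
\]
is at most $1$ on $\mathcal X$. In that case every optimal design is supported on $\{\psi=1\}$. If this set has exactly $p$ points, then the optimal design is unique, since optimal weights on $p$ points are equal.

Changing $\beta_\emptyset$, or replacing $x_i$ by $|\beta_i|x_i$, multiplies all determinants by the same constant. It is therefore enough to consider the \emph{standardized case}
\[
\lambda=e^{-2L},\qquad L(\x)=\frac12\sum_{\emptyset\ne S\in\Delta}\rho_Sf_S(\x).
\]
We do so except where the $\beta_i$ appear explicitly.

\section{Optimal Designs}\label{s:opt}

We begin with the candidate design, which is defined for every hierarchical model.

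\begin{lemma}\label{l:nodes}
For each $S\in\Delta$ the function $f_S^2\lambda$ has a unique maximizer $\bt_S$ on $\mathcal X$. It is the unique point with support $S$ at which $x_i\partial_iL=1$ for all $i\in S$, and it depends smoothly on the strengths. For exchangeable synergy, $\bt_S=t_{|S|}\one_S$, where $t_n$ is the positive root of
\begin{equation}\label{eq:tn}
\sum_{r=1}^n\binom{n-1}{r-1}\rho_r\,t^r=2 .
\end{equation}
\end{lemma}

The \emph{face design} $\xi_\Delta$ assigns weight $1/p$ to each $\bt_S$, $S\in\Delta$. From now on $\psi$ denotes its sensitivity.

Since $f_S(\bt_T)\ne0$ exactly if $S\subseteq T$, the design matrix is triangular. Hence there are Lagrange polynomials $\ell_S$ in the span of $\mathbf f$, with $\ell_S(\bt_S)=1$ and $\ell_S(\bt_T)=0$ for $T\ne S$, and
\begin{equation}\label{eq:psi}
\psi(\x)=\sum_{S\in\Delta}\ell_S(\x)^2\,\frac{\lambda(\x)}{\lambda(\bt_S)} .
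\end{equation}
By triangularity, $\ell_S$ equals $f_S/f_S(\bt_S)$ plus a linear combination of the $f_T$ with $T\supsetneq S$. On a face $\{\supp\x\subseteq B\}$, therefore, $\psi$ coincides with the sensitivity of the face design in the submodel $\{S\in\Delta:S\subseteq B\}$.

\subsection{Standardized Case}

By \eqref{eq:psi} we have $\psi=\lambda\|\h\|^2$, where $\h=\sum_{S\in\Delta}f_S\mathbf v_S$ for some linearly independent vectors $\mathbf v_S$. The next lemma moves the maxima of such functions to the diagonals of the faces. It is the contour argument of \cite[Lemma~4.3]{FGRS}, which in turn is in the spirit of \cite{FKW,Atw}.

\begin{lemma}\label{l:sym}
Let $\mathcal F\subseteq\Delta$ and $\h=\sum_{S\in\mathcal F}f_S\mathbf v_S$ with linearly independent $\mathbf v_S$. Suppose that $L$ and $\|\h\|$ are symmetric in $x_i$ and $x_j$. If $\x$ maximizes $\lambda\|\h\|^2$ on $\mathcal X$, and if $\{i,j\}\subseteq S\subseteq\supp\x$ for some $S\in\mathcal F$, then $x_i=x_j$.
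\end{lemma}

The main difficulty lies on the diagonals. There one needs an inequality for every dimension $n$, with $n-1$ free strengths, and the roots $t_n$ have no explicit form in general.

\begin{lemma}\label{l:diag}
In the complete model with exchangeable synergy, $\psi(z\one_{[n]})<1$ for all $1\le n\le k$ and all $z>0$ with $z\ne t_n$.
\end{lemma}

The function $\psi$ vanishes at infinity, so it attains its maximum, which is at least $1$. By Lemma~\ref{l:sym}, the non-zero coordinates of a maximizer are equal. By Lemma~\ref{l:diag} and symmetry, the maximizer is one of the $\bt_S$. This proves our first main result.

\begin{thm}\label{t:complete}
In the complete model in $k$ variables with exchangeable synergy of arbitrary strengths $\rho_2,\dots,\rho_k\ge0$, the design with equal weights on the $2^k$ settings $t_{|S|}\one_S$, $S\subseteq[k]$, is the unique locally $D$-optimal design on $[0,\infty)^k$.
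\end{thm}

For example, for $k=3$ the three levels are determined by
\[
t_1=2,\qquad t_2+\rho_2t_2^2=2,\qquad t_3+2\rho_2t_3^2+\rho_3t_3^3=2 .
\]
The case $k=2$ is Theorem~4.6 of \cite{FGRS}, for which we obtain a new proof.

\subsection{General Case}

Graphical models reduce to complete ones by an argument of the type used by Motzkin and Straus \cite{MS}.

\begin{lemma}\label{l:clique}
For any synergy, if $\x$ maximizes $\psi$ and $i,j\in\supp\x$, then $\{i,j\}\in\Delta$.
\end{lemma}

In a graphical model the support of a maximizer is thus a model term, and Theorem~\ref{t:complete} applies on the corresponding face. Returning to the original units gives the following result.

\begin{thm}\label{t:graphical}
Let $\Delta$ be a graphical model with $\beta_i<0$ for all $i$ and with exchangeable synergy. For $S\in\Delta$ consider the setting with $x_i=t_{|S|}/|\beta_i|$ for $i\in S$ and $x_i=0$ otherwise, where $t_n$ solves \eqref{eq:tn}. The design with equal weights on these $p$ settings is the unique locally $D$-optimal design on $[0,\infty)^k$.
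\end{thm}

The same proof shows that the face design is optimal if the synergy is exchangeable within each maximal term separately. Some assumption of this kind is necessary.

\begin{prop}\label{p:counter}
In the complete model in $31$ variables there are synergetic parameters at which the face design is not locally $D$-optimal.
\end{prop}

\section{Hierarchical Models}\label{s:hier}

We now allow any hierarchical model and assume no symmetry. If all interaction parameters vanish, then the face design is supported on the points $2\cdot\one_S$, $S\in\Delta$. Whether it is optimal depends on a single combinatorial quantity.

\begin{thm}\label{t:class}
For every hierarchical model $\Delta$ there is an $\varepsilon>0$ such that the following holds whenever $0\le\rho_S\le\varepsilon$ for all $S\in\Delta$ with $|S|\ge2$.
\begin{itemize}
\item[(a)] If $\nu(\Delta)\le4$, then $\xi_\Delta$ is the unique locally $D$-optimal design.
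\item[(b)] If $\nu(\Delta)\ge5$, then $\xi_\Delta$ is not locally $D$-optimal.
\end{itemize}
\end{thm}

Part (a) applies to every model whose terms involve at most three factors. It also applies to many models with terms of unbounded order. It contains the result of \cite{RWLE} on the orthant and Theorems~5.1, 5.2 and 5.4 of \cite{FGRS}. For the standard models we obtain the following dichotomy.

\begin{cor}
At vanishing interactions, the face design is locally $D$-optimal in $\Delta_{k,d}$ if and only if $d\le3$ or $d=k$.
\end{cor}

It remains to ask how much is lost when the face design is not optimal. Let $\bar d=p^{-1}\sum_{S\in\Delta}|S|$ and
\[
\gamma=e^{-2}\min_{u>0}\frac{e^{2u}-1}{u^2}=0.8359\ldots
\]

\begin{thm}\label{t:eff}
For every hierarchical model and all synergetic parameters,
\[
\eff(\xi_\Delta)\ge\gamma^{\bar d}.
\]
The statement is false for every larger constant in place of $\gamma$.
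\end{thm}

The bound is free of the number of variables and of the parameters. It is sharp because the efficiency can be determined exactly in the limit of many factors. Define
\[
W_S(\x)=\frac{f_S(\x)e^{-L(\x)}}{f_S(\bt_S)e^{-L(\bt_S)}}\in[0,1].
\]

\begin{thm}\label{t:asym}
Fix $d\ge2$ and exchangeable strengths $\rho_2,\dots,\rho_d$, and let $\Delta=\Delta_{k,d}$. For $m\ge d$ put
\[
A_m=\binom md\max_{z>0}W_{[d]}(z\one_{[m]})^2,\qquad \alpha_m=\binom md\Big(\frac dm\Big)^{2d}.
\]
Then $A_m\le\alpha_m$, with equality at vanishing interactions. Let $A=\max_mA_m$ be attained at $(m,z)=(m^*,z^*)$.
\begin{itemize}
\item[(a)] We have $\lim_{k\to\infty}\eff(\xi_\Delta)=1/A$.
\item[(b)] Let $\eta$ be uniform on the settings $z^*\one_U$ with $|U|=m^*$. For every $\varepsilon\in(0,1)$,
\[
\liminf_{k\to\infty}\eff\big((1-\varepsilon)\eta+\varepsilon\xi_\Delta\big)\ge1-\varepsilon .
\]
\item[(c)] If $d\le5$, then $A=1$ for all strengths. If $d\ge6$ and the interactions vanish, then $A>1$.
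\end{itemize}
\end{thm}

So at vanishing interactions exact optimality ends after $d=3$, and asymptotic optimality ends after $d=5$. The limiting efficiency is about $0.91$ for $d=6$ and $0.58$ for $d=10$. In the latter case one should activate twelve factors at a time, each at the level $2d/m^*=5/3$.

\section{Discussion}\label{s:disc}

The optimality statements and the bound in Theorem~\ref{t:eff} remain valid on every subset of the orthant which contains the support of the face design. Since $x_i\partial_iL\ge x_i/2$, all coordinates of the $\bt_S$ are at most $2$. In the original units it therefore suffices that the region contains the box $\prod_i[0,2/|\beta_i|]$.

The method behind Theorem~\ref{t:class} also applies to binary predictors. There the settings do not move with the parameters, and arbitrary synergy can be covered.

\begin{prop}\label{p:binary}
Let the design region be $\{0,1\}^k$, and fix the main effects. The uniform design on $\{\one_S:S\in\Delta\}$ is locally $D$-optimal for all synergetic interaction parameters if and only if $\prod_{i\in C}(1+e^{\beta_i})\le2$ for every minimal missing interaction $C$.
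\end{prop}

For the main effects model this is the Poisson case of the criterion in \cite{GHS}. For $\Delta_{k,d}$ at vanishing interactions it shows that, among the inequalities in \cite[Theorem~3.3]{KOS}, only those for sets of size $d+1$ are needed.

Several questions are not settled here. For models with $\nu(\Delta)\in\{3,4\}$ we prove exact optimality only under weak synergy, and the $\varepsilon$ in Theorem~\ref{t:class} is not explicit. It is natural to ask whether the classification persists under exchangeable synergy of any strength. We have not tried to minimize the dimension in Proposition~\ref{p:counter}. Finally, for $\nu(\Delta)\ge5$ we do not determine the optimal design at a fixed $k$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:nodes}]
Since $L$ is strictly increasing in every variable, a maximizer has support $S$. In the coordinates $\log x_i$, $i\in S$, the function $\log f_S-L$ has a negative definite Hessian and tends to $-\infty$ at infinity. It therefore has exactly one critical point, which is smooth in the strengths by the implicit function theorem. In the exchangeable case the equations $x_i\partial_iL=1$ at $t\one_S$ reduce to \eqref{eq:tn}.
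\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sym}]
Fix the other coordinates and write $\h=\h_0+x_i\h_i+x_j\h_j+x_ix_j\h_{ij}$. By assumption $\h_{ij}\neq0$, and it is built from other vectors $\mathbf v_S$ than $\h_i$. So it is not a multiple of $\h_i$. Put $\sigma=x_i+x_j$, $\pi=x_ix_j$ and $\h_\pm=(\h_i\pm\h_j)/2$. Averaging over the exchange of $x_i$ and $x_j$ gives
\[
\|\h\|^2=\|\h_0+\sigma\h_++\pi\h_{ij}\|^2+(\sigma^2-4\pi)\|\h_-\|^2 .
\]
The contour of $L$ through $\x$ is a segment $\sigma=\sigma_0-\theta\pi$, $0\le\pi\le\pi_1$. Its end points correspond to $x_ix_j=0$ and to $x_i=x_j$. On this segment $\|\h\|^2$ is a quadratic in $\pi$ with leading coefficient
\[
\tfrac12\|\h_{ij}-\theta\h_i\|^2+\tfrac12\|\h_{ij}-\theta\h_j\|^2>0 .
\]
It is therefore maximal only at an end point, and $x_ix_j>0$ forces $x_i=x_j$.
\end{proof}

For exchangeable synergy we use the following notation. For $z>0$ and $y=1/z$ let
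\[
L_n(z)=L(z\one_{[n]})=\frac12\sum_{r\ge1}\rho_r\binom nrz^r,\qquad
g_n(z)=\frac znL_n'(z)=L_n(z)-L_{n-1}(z),
\]
and let $R_n(y)=y^ne^{L_n(1/y)}$. Equation \eqref{eq:tn} says that $g_n(t_n)=1$. As $g_n$ increases with $n$, the numbers $s_n=1/t_n$ satisfy $0=:s_0\le s_1\le s_2\le\cdots$. Put $K_n=R_n(s_n)$ and $K_0=R_0=1$. We have
\begin{equation}\label{eq:R}
y\,\frac{R_n'(y)}{R_n(y)}=n\,(1-g_n(z)),\qquad yR_{n-1}(y)=R_n(y)e^{-g_n(z)} .
\end{equation}
Since $\binom nr\ge\binom jr(n/j)^r$ for $1\le j\le n$, we also have
\begin{equation}\label{eq:Lcomp}
L_n(z)\ge L_j(nz/j).
\end{equation}

For $0\le j\le n$ define polynomials by
\[
G_{j,j}=1,\qquad G_{n,j}(y)=(n-j)\int_{s_n}^yG_{n-1,j}(y')\,dy'\quad(n>j).
\]
These are Gon\v{c}arov polynomials, see \cite{KY}. We prove the properties that we need.

\begin{lemma}\label{l:gon}
In the complete model with exchangeable synergy,
\[
\psi_n(z):=\psi(z\one_{[n]})=\sum_{j=0}^n\psi_{n,j}(z),\qquad
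\psi_{n,j}(z)=\binom nj\Big(\frac{K_jG_{n,j}(y)}{R_n(y)}\Big)^2 .
\]
For $j<n$, the polynomial $\delta\mapsto G_{n,j}(s_n+\delta)$ has non-negative coefficients, and for $y\ge s_n$
\begin{equation}\label{eq:Gbounds}
0\le G_{n,j}(y)\le(y-s_j)^{n-j},\qquad G_{n,j}(y)\le y\,G_{n-1,j}(y).
\end{equation}
\end{lemma}

\begin{proof}
Let $S\subseteq B$ with $|S|=j$ and $|B|=n$. Put $H_B(\mathbf y)=f_B(\mathbf y)\ell_S(\x)$, where $x_i=1/y_i$ for $i\in B$ and $x_i=0$ otherwise. If $\ell_S=\sum_{T\supseteq S}c_Tf_T$, then $H_B=\sum_{S\subseteq T\subseteq B}c_Tf_{B\setminus T}$. Hence $\partial_iH_B=H_{B\setminus\{i\}}$ for $i\in B\setminus S$, and $\partial_iH_B=0$ for $i\in S$. Moreover, $H_S=f_S(\bt_S)^{-1}$. For $B\ne S$, the function $H_B$ vanishes at $(s_n,\dots,s_n)$, because $\ell_S(\bt_B)=0$. Induction on $n$ gives $H_B(y,\dots,y)=G_{n,j}(y)/f_S(\bt_S)$. Inserting this in \eqref{eq:psi} yields the formula for $\psi_n$.

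The sign of the coefficients and the first bound in \eqref{eq:Gbounds} follow by induction from $s_n\ge s_{n-1}\ge s_j$. For the second bound, suppose that $G_{n-1,j}(y)/y^{n-1-j}$ is non-decreasing for $y\ge s_{n-1}$, which is true for $n-1=j$. The defining integral then gives $G_{n,j}(y)\le yG_{n-1,j}(y)$ for $y\ge s_n$. This inequality says that $G_{n,j}(y)/y^{n-j}$ has a non-negative derivative, so the induction continues.
\end{proof}

The next lemma removes the dependence on the dimension and on the strengths. It compares each term with the corresponding term of a model without synergy.

\begin{lemma}\label{l:moment}
If $0<z\le t_n$, then $\sum_{j=1}^{n-1}(n-j)\,\psi_{n,j}(z)\le1.6$.
\end{lemma}

\begin{proof}
Fix $0<j<n$, and put $i=n-j$ and $c=z/t_j\le1$. By \eqref{eq:Lcomp}, the convexity of $L_j$ and the identity $t_jL_j'(t_j)=j$, we have $L_n(z)\ge L_j(t_j)+nc-j$. Together with \eqref{eq:Gbounds} this gives
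\[
\psi_{n,j}(z)\le\binom nj\big(c^j(1-c)^ie^{j-nc}\big)^2 .
\]
The right-hand side is log-concave in $c$ and is maximal at $c=1-u$, where $u=\sqrt{i/n}$.

The binomial probability $\binom nj(j/n)^j(i/n)^i$ is at most $1/2$, because its two neighbouring probabilities are at least half as large. Thus $\binom nj\le\frac12(1-u^2)^{-j}u^{-2i}$. With $v=(1-u)/(1+u)$ we obtain
\[
\psi_{n,j}(z)\le\tfrac12\big(ve^{1-v}\big)^j,\qquad i=j\,\frac{(1-v)^2}{4v}.
\]

Suppose first that $v\ge1/5$. The function $v-1-\log v-(1-v)^2/(4v)$ has derivative $(1-v)(1-3v)/(4v^2)$. It vanishes at $1$ and equals $\log5-1.6>0$ at $1/5$. So it is non-negative on $[1/5,1]$, and $i\psi_{n,j}\le\frac12ie^{-i}$.

If $v<1/5$, then $ve^{1-v}<0.45$, and
\[
i\psi_{n,j}\le\frac j8(1-v)^2e^{1-v}\big(ve^{1-v}\big)^{j-1}\le\frac e8\,j\,(0.45)^{j-1}.
\]
Summing the first bound over all $i\ge1$ and the second over all $j\ge1$ gives
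\[
\frac{e}{2(e-1)^2}+\frac{e}{8\,(0.55)^2}<0.461+1.124<1.6 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:diag}]
We use induction on $n$, starting from $\psi_0=1$. So we may assume $\psi_{n-1}\le1$. Write $R=R_n(y)$, $K=K_n$ and $g=g_n(z)$, and put
\[
N(y)=\Big(\sum_{j<n}\binom njK_j^2G_{n,j}(y)^2\Big)^{1/2}.
\]
Then $\psi_n=(K^2+N^2)/R^2$ and $N(s_n)=0$. We distinguish three ranges of $g$.

\emph{The case $0.78\le g<1$.} Put $Q=\sqrt{R^2-K^2}$, so that $Q(s_n)=0$. We show that $N'<Q'$ throughout this range, which gives $N<Q$ and hence $\psi_n<1$. Let $\bar r=zg_n'(z)/g\ge1$. This is the mean of $r$ under weights proportional to $\rho_r\binom{n-1}{r-1}z^r$.

By the Cauchy--Schwarz inequality, the identity $\binom nj(n-j)=n\binom{n-1}j$ and \eqref{eq:R},
\[
(yN')^2\le y^2\sum_{j<n}\binom nj(n-j)^2K_j^2G_{n-1,j}^2
=nR^2e^{-2g}\sum_{j=0}^{n-1}(n-j)\psi_{n-1,j}(z).
\]
We have $z<t_n$, and the roots decrease with $n$. So Lemma~\ref{l:moment} and \eqref{eq:Gbounds} bound the last sum by
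\[
\psi_{n-1}(z)+1.6+(n-1)\psi_{n-1,0}(z)\le2.6+ne^{-2L_{n-1}(z)} .
\]
The quotient $L_n/(ng)$ is the mean of $1/r$ under the above weights, so it is at least $1/\bar r$. Since $g\ge1/2$, it follows that
\[
n\le\bar r\,L_n/g=\bar r\,(1+L_{n-1}/g)\le\bar r\,e^{2L_{n-1}} .
\]
Therefore $(yN')^2\le3.6\,nR^2e^{-2g}\,\bar r$.

On the other hand, $\zeta g_n'(\zeta)\ge g\bar r$ for $\zeta\ge z$. By \eqref{eq:R} and the substitution $\zeta\mapsto g_n(\zeta)$,
\[
1-\frac{K^2}{R^2}\le2\log\frac RK=2n\int_z^{t_n}(1-g_n(\zeta))\frac{d\zeta}{\zeta}\le\frac{n(1-g)^2}{g\bar r}.
\]
Thus $Q'>0$ and
\[
(yQ')^2=\frac{R^2n^2(1-g)^2}{1-K^2/R^2}\ge nR^2g\,\bar r .
\]
As $ge^{2g}\ge0.78\,e^{1.56}>3.7$, we obtain $N'<Q'$.

\emph{The case $0<g<0.78$.} At the two ends of the corresponding interval of $z$, the function $\psi_n$ takes the value $1$ and a value below $1$. If $\psi_n\ge1$ somewhere inside, then there is an interior critical point with $\psi_n\ge1$. At this point \eqref{eq:R} and \eqref{eq:Gbounds} give
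\[
n(1-g)\psi_n=\frac{yNN'}{R^2}=\frac{ny}{R^2}\sum_{j<n}\binom{n-1}jK_j^2G_{n,j}G_{n-1,j}\le ne^{-2g}\psi_{n-1}\le ne^{-2g}.
\]
But
\begin{equation}\label{eq:078}
e^{-2g}<1-g\qquad\text{for }0<g\le0.78,
\end{equation}
by convexity and $e^{-1.56}<0.22$. This is a contradiction.

\emph{The case $g>1$.} Write $y=s_n-\delta$ with $0<\delta<s_n$. By the sign of the coefficients in Lemma~\ref{l:gon}, $N(s_n-\delta)\le N(s_n+\delta)$. The function $\tilde g(y)=g_n(1/y)$ is convex and decreasing, with $\tilde g(s_n)=1$. Hence for $0<\delta'\le\delta$
\[
\frac{\tilde g(s_n-\delta')-1}{s_n-\delta'}\ge\frac{1-\tilde g(s_n+\delta')}{s_n+\delta'} .
\]
Integration and \eqref{eq:R} give $R_n(s_n-\delta)\ge R_n(s_n+\delta)$. So the value of $\psi_n$ at $y=s_n-\delta$ is at most its value at $y=s_n+\delta$. The latter is below $1$ by the first two cases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:clique}]
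If $\{i,j\}\notin\Delta$, then $L$ and $\h$ are jointly affine in $(x_i,x_j)$. The vectors $\partial_i\h$ and $\partial_j\h$ are linearly independent. The contour of $L$ through $\x$ in these two variables is a line segment with $\x$ in its interior. On it $\|\h\|^2$ is strictly convex, so $\x$ is not a maximizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:counter}]
Index the variables by the non-zero vectors $j\in\mathbb F_2^5$. For $a\ne0$ let $T_a=\{j:a\cdot j=1\}$, a set of size $16$. Take $\lambda=e^{-2L}$ with the unstandardized function
\[
L=\varepsilon\sum_jx_j+\frac1{16}\sum_{a\ne0}f_{T_a}.
\]
Each $j$ lies in $16$ of the sets $T_a$. Thus all coordinates of $\bt_{[k]}$ equal the root $t$ of $\varepsilon t+t^{16}=1$, and $t\to1$ as $\varepsilon\to0$.

Fix $b\ne0$ and $\delta>0$. Let $x_j=\delta$ for $j\in T_b$ and $x_j=1/\delta$ otherwise. For $a\ne b$ exactly half of $T_a$ lies in $T_b$, so $f_{T_a}(\x)=1$. Hence $L(\x)\to15/8$ if first $\varepsilon\to0$ and then $\delta\to0$.

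Let $j\in T_b$ and $S=[k]\setminus\{j\}$, so that $f_S(\x)=1$. There are $15$ sets $T_a\subseteq S$, and each element of $S$ lies in $8$ of them. Therefore
\[
f_Se^{-L}\le\prod_{T_a\subseteq S}f_{T_a}^{1/8}\exp(-f_{T_a}/16)\le(2/e)^{15/8}
\]
on $\mathcal X$, and $W_S(\x)\ge(e/2)^{15/8}e^{-L(\x)}$. Since $\ell_S=(1-x_j/t)f_S/f_S(\bt_S)$, the term of $S$ in \eqref{eq:psi} equals $(1-\delta/t)^2W_S(\x)^2$. Summing over the $16$ choices of $j$, we find that the limit inferior of $\psi(\x)$ is at least $16\cdot2^{-15/4}=2^{1/4}>1$.
\end{proof}

For Theorem~\ref{t:class} we use the polynomial
\[
P(\z)=\sum_{T\in\Delta}(-1)^{|T|}f_T(\z).
\]
It is the independence polynomial of the hypergraph of minimal missing interactions, taken at negative arguments. For graphs this object is familiar from \cite{ScS}. We need it at large arguments, where the following bound holds.

\begin{lemma}\label{l:P}
Let $a_1,\dots,a_k>1$ satisfy $\prod_{i\in C}a_i/(a_i-1)\le2$ for every minimal missing interaction $C$. For $B\subseteq[k]$ let $\mathbf a_B$ have entries $a_i$ on $B$ and $0$ elsewhere. Then
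\[
|P(\mathbf a_B)|\le\prod_{i\in B}(a_i-1).
\]
If all the assumed inequalities are strict, then this one is strict for $B\notin\Delta$.
\end{lemma}

\begin{proof}
If $B\in\Delta$, then $P(\mathbf a_B)=\prod_{i\in B}(1-a_i)$. Otherwise $B$ contains a minimal missing interaction $C$. No monomial of $P$ contains all variables of $C$, so the mixed difference $\sum_{D\subseteq C}(-1)^{|D|}P(\mathbf a_{B\setminus D})$ vanishes. By induction on $|B|$,
\[
|P(\mathbf a_B)|\le\sum_{\emptyset\ne D\subseteq C}\ \prod_{i\in B\setminus D}(a_i-1)
=\Big(\prod_{i\in C}\frac{a_i}{a_i-1}-1\Big)\prod_{i\in B}(a_i-1).\qedhere
\]
\end{proof}

The link between $P$ and the sensitivity is an identity. The Lagrange polynomials for the points $\one_S$, $S\in\Delta$, are $\ell_S^0=\sum_{S\subseteq T\in\Delta}(-1)^{|T\setminus S|}f_T$. Given $\mu_1,\dots,\mu_k>0$, put $\kappa_i=1+1/\mu_i$. Let $Z_1,\dots,Z_k$ be independent, with $Z_i=\kappa_i$ with probability $1/\kappa_i$ and $Z_i=0$ otherwise. Then $\E Z_i=1$ and $\E Z_i^2=\kappa_i$. Expanding both sides shows that
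\begin{equation}\label{eq:rep}
\sum_{S\in\Delta}\frac{\ell^0_S(\mathbf q)^2}{\prod_{i\in S}\mu_i}
=\sum_{T,T'\in\Delta}(-1)^{|T|+|T'|}f_T(\mathbf q)f_{T'}(\mathbf q)\prod_{i\in T\cap T'}\kappa_i
=\E\,P(q_1Z_1,\dots,q_kZ_k)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:class}]
We first let all interactions vanish and put $\mathbf q=\x/2$. By \eqref{eq:rep} with $\mu_i=e^{-2}$ and $\kappa=1+e^2$,
\[
\psi(\x)=e^{-2\sum_iq_i}\;\E\,P(q_1Z_1,\dots,q_kZ_k)^2 .
\]

\emph{Part (b).} Let $C$ be a minimal missing interaction with $m=|C|\ge5$. On its face, $P(\z)=\prod_{i\in C}(1-z_i)-\prod_{i\in C}(-z_i)$. Hence
\[
\psi(2q\one_C)=e^{-2mq}\big[(1-2q+\kappa q^2)^m-2(\kappa q^2-q)^m+(\kappa q^2)^m\big].
\]
For $q=1$ this equals $(1+e^{-2})^m-1$, which exceeds $1$ if $m\ge6$. For $m=5$ take $q=0.85$, so that $\kappa q^2=6.06109\ldots$ The bracket then exceeds $4428-7686+8179=4921$, whereas $e^{8.5}<4915$. In both cases $\psi>1$. By continuity this persists for small strengths.

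\emph{Part (a).} Take $a_i=a=19/3$ in Lemma~\ref{l:P}, which is allowed since $(19/16)^4<2$. As $P$ is affine in each variable,
\[
P(\z)=\sum_{B\subseteq[k]}P(a\one_B)\prod_{i\in B}\frac{z_i}a\prod_{i\notin B}\Big(1-\frac{z_i}a\Big).
\]
With $c=1-2/a=13/19$ we obtain, for $\z\in\mathcal X$,
\begin{equation}\label{eq:Pbound}
|P(\z)|\le\prod_i\Big(\Big|1-\frac{z_i}a\Big|+\frac{(a-1)z_i}a\Big)=\prod_i\max(1+cz_i,\;z_i-1).
\end{equation}
This inequality is strict if $\supp\z\notin\Delta$. Taking expectations gives
\begin{equation}\label{eq:prod}
\psi(\x)\le\prod_ie^{-2q_i}\max\big(\chi(q_i),\phi(q_i)\big),
\end{equation}
where $\chi(q)=1+2cq+c^2\kappa q^2$ and $\phi(q)=1-2q+\kappa q^2$. Again the inequality is strict if $\supp\x\notin\Delta$.

The function $e^{2q}-\phi(q)$ has a positive third derivative, so it has at most three zeros counted with multiplicity. These are a simple zero at $0$ and a double zero at $1$, and the function is positive for all other $q>0$.

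Next, $\chi(q)\le1+1.37q+3.93q^2$. We use the Taylor polynomial of degree four of $e^{2q}$ and the inequality $\frac23q^3\ge\frac q2-\frac16$, which holds because $4q^3-3q+1=(q+1)(2q-1)^2$. This gives
\[
e^{2q}-\chi(q)\ge q\,(0.46-1.43q+1.33q^2),
\]
and the quadratic has a negative discriminant.

Thus each factor in \eqref{eq:prod} is at most $1$, with equality only for $q_i\in\{0,1\}$. It follows that $\psi<1$ except at the points $\bt_S=2\cdot\one_S$, $S\in\Delta$. Moreover, each factor falls below $1$ at a linear rate near $0$ and at a quadratic rate near $1$. So at $\bt_S$ we have $\partial_i\psi<0$ for $i\notin S$, and the Hessian of $\psi$ in the variables of $S$ is negative definite.

Now let the strengths be small. By Lemma~\ref{l:nodes}, $\psi$ depends smoothly on them. It is bounded by a fixed polynomial times $e^{-\sum x_i}$. Choose a small box around each $2\cdot\one_S$ on which the two sign conditions just obtained hold for all sufficiently small strengths. Outside these boxes $\psi<1$ for all sufficiently small strengths, by compactness and uniform decay.

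On the face of $S$, the term of $S$ in \eqref{eq:psi} is $W_S^2$, which is maximal at $\bt_S$. All other terms vanish at $\bt_S$ to second order. So $\bt_S$ is a critical point of $\psi$ within that face, with value $1$. By the sign conditions it is the unique maximizer of $\psi$ in its box.
\end{proof}

The efficiency bound rests on the following inequality. Its proof eliminates one variable at a time, an idea taken from Gurvits' work on the capacity of polynomials \cite{Gur}.

\begin{lemma}\label{l:cap}
For every synergy and every $\x\in\mathcal X$, we have $\sum_{S\in\Delta}\gamma^{|S|}W_S(\x)^2\le1$.
\end{lemma}

\begin{proof}
Let $\mathcal C_k$ be the class of functions $\Phi$ on $[0,\infty)^k$ such that $\log\Phi\ge\frac12\sum x_i$ and $\log\Phi$ is concave in each variable separately. Put $c_S(\Phi)=\inf\{\Phi(\z)/f_S(\z):\supp\z=S\}$. We claim that for $\Phi\in\mathcal C_k$
\[
\sum_{S\subseteq[k]}\gamma^{|S|}f_S(\x)^2c_S(\Phi)^2\le\Phi(\x)^2 .
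\]
The lemma is the case $\Phi=e^L$, because $L$ is affine in each variable.

The claim is trivial for $k=0$. Write $\x=(\x',x_k)$, and put
\[
\Phi_0(\x')=\Phi(\x',0),\qquad \Phi_1(\x')=\inf_{z>0}\Phi(\x',z)/z .
\]
Both functions belong to $\mathcal C_{k-1}$, since an infimum of concave functions is concave and $e^{z/2}/z\ge1$. For $S\subseteq[k-1]$ we have $c_S(\Phi)=c_S(\Phi_0)$ and $c_{S\cup\{k\}}(\Phi)=c_S(\Phi_1)$. By induction the sum is at most $\Phi_0^2+\gamma x_k^2\Phi_1^2$.

We may assume $x_k>0$. By concavity and the growth condition there is a $u>0$ with $\Phi(\x',z)\le\Phi(\x)e^{u(z/x_k-1)}$ for all $z\ge0$. Taking $z=0$ and $z=x_k/u$ gives
\[
\Phi_0^2+\gamma x_k^2\Phi_1^2\le\Phi(\x)^2e^{-2u}(1+\gamma e^2u^2)\le\Phi(\x)^2,
\]
by the definition of $\gamma$.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{t:eff}]
Let $\mathbf W=(W_S)_{S\in\Delta}$. The matrix $(W_S(\bt_T))$ is triangular with unit diagonal. So for every design $\xi$, Hadamard's inequality gives
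\begin{equation}\label{eq:had}
\frac{\det\M(\xi)}{\det\M(\xi_\Delta)}=\det\Big(p\int\mathbf W\mathbf W^\top d\xi\Big)\le\prod_{S\in\Delta}\Big(p\int W_S^2\,d\xi\Big).
\end{equation}
By Lemma~\ref{l:cap}, the $p$ numbers $p\gamma^{|S|}\int W_S^2d\xi$ have arithmetic mean at most $1$. Their product is therefore at most $1$, and \eqref{eq:had} is at most $\gamma^{-p\bar d}$. Sharpness is shown after the next proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:asym}]
By \eqref{eq:Lcomp},
\[
W_{[d]}(z\one_{[m]})=K_dz^de^{-L_m(z)}\le K_dz^de^{-L_d(mz/d)}\le(d/m)^d .
\]
At vanishing interactions equality holds for $z=2d/m$. This proves the statements on $A_m$ and $\alpha_m$. Since $A_d=1$ and $\alpha_m\to0$, the maximum $A$ is attained. Put $p_j=\binom kj$, so that $p_d/p\to1$ as $k\to\infty$.

\emph{Upper bound for the determinant.} By Lemma~\ref{l:sym}, the non-zero coordinates of a maximizer of $\sum_{|S|=d}W_S^2$ are equal. So this sum is at most $b_d:=A$. For $j<d$, Lemma~\ref{l:cap} gives $\sum_{|S|=j}W_S^2\le b_j:=\gamma^{-j}$. Applying the inequality of the arithmetic and geometric means in \eqref{eq:had} for each size separately, we get
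\[
1/\eff(\xi_\Delta)\le\prod_{j=0}^d(pb_j/p_j)^{p_j/p}\longrightarrow A .
\]

\emph{Lower bound for the determinant.} Let $\xi=(1-\varepsilon)\eta+\varepsilon\xi_\Delta$. Use the regression functions $\ell_S\sqrt{p/\lambda(\bt_S)}$, for which $\M(\xi_\Delta)$ is the identity matrix $\mathbf I$. For $|S|=d$ we have $\ell_S\sqrt{\lambda/\lambda(\bt_S)}=W_S$. So the block of $\M(\eta)$ which belongs to the sets of size $d$ is the positive semi-definite matrix $\mathbf B$ with entries
\[
B_{S,T}=p\int W_SW_T\,d\eta=pA\binom{m^*}d^{-1}\,\mathbb P(S\cup T\subseteq U).
\]
Here $U$ is a uniformly distributed subset of $[k]$ of size $m^*$. Since $\M(\xi)\ge\varepsilon\mathbf I$, the Schur complement of the corresponding block of $\M(\xi)$ is also at least $\varepsilon\mathbf I$. Hence
\[
\det\M(\xi)\ge\varepsilon^{p-p_d}\det\big(\varepsilon\mathbf I+(1-\varepsilon)\mathbf B\big).
\]
The diagonal entries of $\mathbf B$ equal $Ap/p_d\to A$. If $|T\setminus S|=r\ge1$, then $B_{S,T}=O(k^{-r})$, and each row has $O(k^r)$ such entries. Thus $p_d^{-1}\operatorname{tr}(\mathbf B-A\mathbf I)^2\to0$, so the eigenvalues of $\mathbf B$ converge to $A$ in mean square. The function $s\mapsto\log(\varepsilon+(1-\varepsilon)s)$ is Lipschitz on $[0,\infty)$. Therefore
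\[
\liminf_{k\to\infty}\Big(\frac{\det\M(\xi)}{\det\M(\xi_\Delta)}\Big)^{1/p}\ge\varepsilon+(1-\varepsilon)A .
\]
Together with the upper bound this proves (b), and letting $\varepsilon\to0$ proves (a).

\emph{Part (c).} If $d\le5$ and $m\ge d+2$, then $d/m\le5/7$, and \eqref{eq:078} gives
\[
\frac{\alpha_m}{\alpha_{m-1}}=\frac{(1-1/m)^{2d}}{1-d/m}\le\frac{e^{-2d/m}}{1-d/m}<1 .
\]
It remains to consider $\alpha_{d+1}=(d+1)(d/(d+1))^{2d}$. For $d=2,\dots,6$ its values are approximately $0.593$, $0.712$, $0.839$, $0.969$ and $1.101$. For $d\ge7$ it exceeds $(d+1)e^{-2}>1$.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{t:eff}]
The minimum in the definition of $\gamma$ is attained at the root $u\in(0,1)$ of $1-u=e^{-2u}$, and $1/\gamma=ue^{2-2u}$. For $m=\lceil d/u\rceil$ and $d\to\infty$, Stirling's formula gives
\[
\frac1d\log\alpha_m\longrightarrow\log u-\frac{1-u}u\log(1-u)=\log u+2(1-u)=-\log\gamma .
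\]
Consider $\Delta_{k,d}$ at vanishing interactions. As $k\to\infty$ we have $\bar d\to d$. By Theorem~\ref{t:asym}(a), $\eff(\xi_\Delta)^{1/\bar d}$ tends to $A^{-1/d}\le\alpha_m^{-1/d}$. The last expression tends to $\gamma$ as $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:binary}]
Put $\mu_i=e^{\beta_i}$. The sensitivity at $\one_T$ is $\sum_{S\in\Delta,\,S\subseteq T}\ell_S^0(\one_T)^2\lambda(\one_T)/\lambda(\one_S)$. Under synergy, $\lambda(\one_T)/\lambda(\one_S)\le\prod_{i\in T\setminus S}\mu_i$, with equality at vanishing interactions. So it suffices to consider that case.

At a minimal missing interaction $C$ the sensitivity equals $\prod_{i\in C}(1+\mu_i)-1$. Hence the condition is necessary. Conversely, if it holds, then Lemma~\ref{l:P} applies with $a_i=\kappa_i=1+1/\mu_i$. By \eqref{eq:rep}, the sensitivity at $\one_T$ is then at most
\[
\prod_{i\in T}\mu_i\Big(1-\frac1{\kappa_i}+\frac1{\kappa_i\mu_i^2}\Big)=1 .\qedhere
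\]
\end{proof}

\end{document}
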